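# On the Price of Elimination-Driven Sampling in Bandit Fixed-Confidence Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elimination can be added to an asymptotically optimal identification algorithm at no cost in samples, but the resulting sampling rule is still steered by an estimate of the unknown parameter. We determine how far elimination can replace that estimate in $d$-dimensional Gaussian linear bandits. We show that (1) every sampling rule that learns only from eliminations loses a factor $\Omega(\sqrt d)$ on some best-arm identification instance, whatever its randomization, thresholds and stopping rule; (2) a simple rule of this kind loses only $O(\sqrt d)$, whatever the gaps and the number of arms; (3) choosing the design from the active pieces of the empirical answer, as maintained by selective elimination, reduces the loss to $\Theta(\log d)$. With $P$ pieces per answer, the optimal loss in this last model is exactly $\sum_{j\le P}(\sqrt j-\sqrt{j-1})^2$.

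## 1 Introduction

In fixed-confidence identification, a learner samples the arms of a bandit with unknown parameter $\theta$ until it can answer a query with error probability at most $\delta$. As $\delta\to0$, the optimal number of samples is $T^\star(\theta)\log(1/\delta)$, where $T^\star(\theta)$ is the characteristic time. Adaptive algorithms attain it by plugging an estimate of $\theta$ into an optimal design problem [2, 3]. Elimination algorithms, such as successive elimination [4], XY-Adaptive [5] and RAGE [6], instead choose their designs from the set of surviving candidates.

Tirinzoni and Degenne [1] combined the two approaches. They split the alternative of each answer into *pieces* and discard each piece once a likelihood ratio test rejects it. *Full* elimination tests the pieces of all answers, and *selective* elimination only those of the empirical answer. Both preserve asymptotic optimality, but the sampling rules still rely on the parameter estimate. That work closes by asking for algorithms designed specifically around elimination. We study how much of the sampling decision can be handed over to the eliminations themselves.

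Earlier results leave a wide range of possibilities. Static designs can lose a factor of order $d$ [6]. RAGE loses at most a factor of order $\log(1/\Delta_{\min})$, where $\Delta_{\min}$ is the smallest gap [6]. In the experiments of [1] it uses two to three times more samples than adaptive methods. For minimax regret, arm elimination is optimal [8]. Lin et al. [7] analyze the lower-order effect of elimination on a plug-in rule over finitely many hypotheses. We know of no lower bound growing with the dimension that applies to all elimination algorithms.

We obtain the two middle rows of the following table. The loss is the worst-case ratio of the sample complexity to $T^\star(\theta)\log(1/\delta)$ for small $\delta$.

| Information used to choose the design | Optimal loss |
|---|---|
| None [6] | $\Theta(d)$ |
| The whole history of eliminations (Section 2) | $\Theta(\sqrt d)$ |
| The empirical answer and its active pieces (Section 3) | $\Theta(\log d)$ |
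| The parameter estimate [1, 3] | $1$ |

Thus no redesign of RAGE within its class can make the loss polylogarithmic in the dimension.

Section 3 is related to non-clairvoyant makespan scheduling, with pieces as jobs of unknown size. Shmoys, Wein and Williamson [9] proved a logarithmic lower bound for that problem. Lindermayr, Liu and Megow [11] matched it up to a constant factor using proportional fairness [10]. We borrow this rule and refine the instance of [9] to obtain the exact constant.

### 1.1 Identification with half-space pieces

The arms $\phi_1,\dots,\phi_K$ span $\mathbb R^d$. Pulling arm $k_t$ returns $\phi_{k_t}^\top\theta+\eta_t$, with independent standard Gaussian noise. Each of finitely many answers $i$ has a finite set $\mathcal P(i)$ of nonzero vectors, and $i$ is correct when $a^\top\theta>0$ for all $a\in\mathcal P(i)$. We identify $a$ with the piece $\{\lambda:a^\top\lambda<0\}$. We assume that almost every $\theta\in\mathbb R^d$ has a correct answer $i^\star$, and consider only such parameters.

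**Assumption 1.1.** For all answers $i\ne j$, some $a\in\mathcal P(i)$ satisfies $-a\in\mathcal P(j)$.

In best-arm identification (BAI), $\mathcal P(i)=\{\phi_i-\phi_j:j\neq i\}$ and the assumption holds. It also holds for the other two tasks of [1]. For Top-$m$, take $\phi_k-\phi_l$ with $k\in i\setminus j$ and $l\in j\setminus i$. For thresholding, take $\pm\phi_k$ for an arm on which the answers disagree.

An algorithm with stopping time $\tau$ is *$\delta$-correct* if, for every $\theta$, it stops almost surely and errs with probability at most $\delta$. Throughout, $L=\log(1/\delta)>1$.

For $N\in\mathbb R_+^K$, let $V_N=\sum_kN^k\phi_k\phi_k^\top$ and
$$h_a(N)=\min\{u^\top V_Nu:a^\top u=1\},\qquad H_a(N)=\tfrac12(a^\top\theta)^2h_a(N).$$
The *precision* $h_a(N)$ equals $1/(a^\top V_N^+a)$ if $a$ is in the range of $V_N$, and $0$ otherwise. As a minimum of nonnegative linear functions, it is nondecreasing, homogeneous, superadditive and concave. These properties and upper semicontinuity make it continuous on $\mathbb R_+^K$. By definition, $V_N\succeq h_a(N)aa^\top$. The characteristic time is given by
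$$1/T^\star(\theta)=\max_{\omega\in\Delta_K}\min_{a\in\mathcal P(i^\star)}H_a(\omega),$$
and $\omega^\star$ denotes a maximizer.

By the Kiefer–Wolfowitz theorem [13, Theorem 21.1], some $\pi\in\Delta_K$ supported on at most $D=d(d+1)/2$ arms satisfies $\phi_k^\top V_\pi^{-1}\phi_k\le d$ for all $k$. Hence, for all $\omega\in\Delta_K$,
$$\operatorname{tr}(V_\omega V_\pi^{-1})\le d\quad\text{and}\quad V_\omega\preceq dV_\pi.\tag{1}$$

### 1.2 Elimination tests

For an interval $J$ of rounds, let $N_J$, $V_J$ and $\hat\theta_J$ be its pull counts, design matrix and least-squares estimate. Let $W_J=\sum_{s\in J}\eta_s\phi_{k_s}$. The subscript $t$ stands for $J=\{1,\dots,t\}$. The infimum log-likelihood ratio against piece $a$ is $\frac12\max\{Z_J(a),0\}^2$, where
$$Z_J(a)=\sqrt{h_a(N_J)}\,a^\top\hat\theta_J=\sqrt{h_a(N_J)}\,a^\top\theta+\xi_J(a).\tag{2}$$
The noise term $\xi_J(a)=\sqrt{h_a(N_J)}\,a^\top V_J^+W_J$ satisfies $|\xi_J(a)|\le\|W_J\|_{V_J^+}$.

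Full elimination discards $a$ once $Z_t(a)\ge\sqrt{2\beta_{t,\delta}}$. It stops when some answer has no active piece left, and returns that answer. Our algorithms first pull $d$ arms forming a basis of maximal volume. From then on they test with
$$\beta_{t,\delta}=L+1+d\log(1+dtL).$$
For every sampling rule with this initialization (Appendix A),
$$\mathbb P\big(\forall t\ge d:\ \|W_t\|_{V_t^{-1}}^2<2\beta_{t,\delta}\big)\ge1-\delta.\tag{3}$$
On this event no piece with $a^\top\theta<0$ is discarded, so no wrong answer is returned.

## 2 Sampling from eliminations alone

**Definition 2.1.** A sampling rule is *elimination-driven* if it operates as follows. In round $t$ it selects an arm and, for each piece $a$ of each answer, an interval $J_{t,a}$ of rounds ending at $t$ and a finite threshold $b_{t,a}\ge L$. It then receives the feedback
$$\mathcal E_t=\{a:Z_{J_{t,a}}(a)\ge\sqrt{2b_{t,a}}\}.$$
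All its choices are functions of $\mathcal E_1,\dots,\mathcal E_{t-1}$ and an independent random seed.

Such a rule may pull discarded arms, use the exact times of eliminations, retest pieces and adapt its thresholds. The class contains every rule based on the history of the active sets of full elimination. It also contains successive elimination, XY-Adaptive and RAGE; for the last two, the interval is the current phase. The stopping rule is unrestricted and may use all the rewards. Proofs for this section are in Appendix B.

### 2.1 Lower bound

**Theorem 2.2.** Let $R\ge64$ be a power of $4$. There is $\delta_0(R)>0$ such that, for every $\delta\le\delta_0(R)$, some linear BAI problem of dimension at most $R^2+1$ has the following property. For every $\delta$-correct algorithm with an elimination-driven sampling rule, there is a parameter $\theta$ with
$$T^\star(\theta)\le3\qquad\text{and}\qquad\mathbb P_\theta\Big(\tau>\frac{R}{100}\log\frac1\delta\Big)\ge0.9.$$
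The same holds for an identification problem that satisfies Assumption 1.1 and does not depend on $\delta$.

The loss is therefore $\Omega(\sqrt d)$, both in probability and in expectation.

### 2.2 The hard instances

Write $R=q^2$ and define $r$ by $2^r=R^2$. To each polynomial of degree at most $7$ over $\mathbb F_q$, associate the normalized indicator vector of its graph, as in DeVore [14]. Distinct polynomials agree on at most $7$ points. We obtain $q^8=2^{2r}$ unit vectors in $\mathbb R^R$ with pairwise inner products in $[0,\mu]$, where $\mu^2=49/R$. Index these vectors by $\{\pm1\}^{2r}$.

Split $\mathbb R^{R^2}$ into $R$ blocks of size $R$. For $y\in\{\pm1\}^R$, set $y_j=1$ for $j\le0$. Let $v_\ell(y)$ be the vector indexed by $(y_{\ell-2r},\dots,y_{\ell-1})$, placed in block $\ell$. We work in the span of the vectors $v_\ell(y)$.

**The tree problem.** For $y,z,\sigma\in\{\pm1\}^R$, the pieces of answer $y$, the arms and the hard parameters are
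$$\mathcal P(y)=\{y_\ell v_\ell(y):1\le\ell\le R\},\qquad\phi_{y,\sigma}=\sum_\ell\sigma_\ell v_\ell(y),\qquad\theta^z=\sum_\ell z_\ell v_\ell(z).$$
The correct answer is determined recursively by $y_\ell=\operatorname{sign}(v_\ell(y)^\top\theta)$, and equals $z$ under $\theta^z$. Two answers have opposite pieces at the first position where they differ, so Assumption 1.1 holds.

**The BAI problem.** Add a coordinate $e_0$ and fix a small $\gamma=\gamma(R,\delta)>0$. The arms are:

- the *candidates* $\psi_y=\sum_\ell\gamma^\ell y_\ell v_\ell(y)$;
- the *probes* $\phi_{y,\sigma}+o_{y,\sigma}e_0$, with distinct offsets $o_{y,\sigma}\in(0,\gamma)$;
- the vector $e_0$.

The hard parameters are $\theta^z-\Gamma e_0$, with $\Gamma$ large. Comparing two candidates is then essentially a test of the tree problem.

Pulling the arms $\phi_{z,\sigma}$ informs all $R$ levels at once, so $O(L)$ samples suffice to verify $z$. However, a test at level $\ell$ succeeds only after order $L$ pulls that guessed the preceding bits correctly. A rule that waits for tests learns $O(1)$ bits per $L$ pulls. Giving each node of the tree its own coordinate would require dimension about $2^R$. Indexing nodes by their last $2r$ bits and using nearly orthogonal vectors reduces it to $R^2$.

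The difficulty comes from the sampling rule alone. A rule that first estimates $z$ and then verifies it, in the spirit of Karnin [16], stops by full elimination within $(3+o(1))L$ rounds on both problems, with probability tending to one (Remark B.3).

### 2.3 A matching sampling rule

Call answer $i$ *refuted* if $-a$ has been discarded for some $a\in\mathcal P(i)$.

**Algorithm 1.** After the initialization, alternate the following two rounds until full elimination stops.

1. *Exploration.* Pull the arm $k$ in the support of $\pi$ that minimizes its number of exploration pulls divided by $\pi^k$.
2. *Doubling.* Pull the next arm of the current batch. If the batch is exhausted, first form a new one. Among unrefuted answers $i$ and allocations $N'\ge0$, minimize $\|N'\|_1$ subject to
$$h_a(N')\ge h_a(N)\quad\text{for all active }a\in\mathcal P(i),$$
where $N$ is the vector of current pull counts. The batch has $\lceil N'^k\rceil$ pulls of each arm $k$. If all answers are refuted, pull any arm.

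We take $N'$ with at most $D$ nonzero entries. This is possible because fixing $V_{N'}$ imposes $D$ linear constraints.

**Theorem 2.3.** Under Assumption 1.1, Algorithm 1 is elimination-driven and $\delta$-correct. With probability at least $1-\delta$, it stops by the first integer $n$ such that
$$n\ge56\sqrt d\,T^\star(\theta)\beta_{n,\delta}+14d^{5/2}.$$
Moreover, $\limsup_{\delta\to0}\mathbb E_\theta[\tau]/L\le56\sqrt d\,T^\star(\theta)$.

The first bound depends on the problem only through $d$ and $T^\star(\theta)$. It therefore matches Theorem 2.2 even when the problem varies with $\delta$.

The key observation is that every unrefuted answer shares an active hyperplane with the correct one, so even a batch spent on a wrong answer makes progress. This resembles the classical bound on decision-tree depth in terms of certificate size [15]. Exploration ensures that $O(\sqrt d)$ such steps suffice.

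## 3 Sampling from the active pieces of the empirical answer

Selective elimination keeps a set $\mathcal P_t(i)$ of active pieces for each answer. In round $t$ it tests only those of $\hat\imath_t$, the correct answer for $\hat\theta_t$. It stops and returns $\hat\imath_t$ when $\mathcal P_t(\hat\imath_t)$ is empty. Access to the empirical answer reduces the loss exponentially, even without any gap estimates.

A *design map* assigns a design $\omega(i,S)\in\Delta_K$ to each answer $i$ and nonempty $S\subseteq\mathcal P(i)$. We run it with forced exploration and cumulative tracking. After the initialization, round $t=j^2$ pulls arm $1+(j\bmod K)$. Every other round is a *tracking round*. It adds $\omega(\hat\imath_{t-1},\mathcal P_{t-1}(\hat\imath_{t-1}))$ to a cumulative target $\Omega_t$, and pulls the arm whose count over tracking rounds lags furthest behind that target.

The *loss* of the map is $\sup_\theta\limsup_{\delta\to0}\mathbb E_\theta[\tau]/(T^\star(\theta)L)$. Define
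$$x_j=\sqrt j-\sqrt{j-1},\qquad\kappa_P=\sum_{j=1}^Px_j^2=\tfrac14\log P+O(1).$$

**Theorem 3.1.** Suppose that every answer has at most $P$ pieces. The design maps
$$\omega^{\rm geo}(S)\in\arg\max_{\omega\in\Delta_K}\sum_{a\in S}\log h_a(\omega),\qquad\omega^{\rm min}(S)\in\arg\max_{\omega\in\Delta_K}\min_{a\in S}\frac{h_a(\omega)}{h_a(\pi)}$$
have loss at most $\kappa_P$ and $1+\log d$, respectively.

The first map replaces the minimum over active pieces in Track-and-Stop by a geometric mean. The gaps then factor out of the objective, so the design changes only when the empirical answer changes or a piece is discarded.

**Theorem 3.2.** For every $P$, there is a problem satisfying Assumption 1.1, with $d=P$ and $P$ pieces per answer, on which every design map has loss at least $\kappa_P$.

Thus $\omega^{\rm geo}$ is exactly minimax optimal among design maps for every $P$. Both theorems are proved in Appendix C.

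## 4 Conclusion

The optimality of the algorithms in [1] cannot be retained when eliminations alone steer the sampling. The price is $\Theta(\sqrt d)$. For design maps that see the empirical answer, it is $\Theta(\log d)$.

Our lower bounds have limits. Theorem 2.2 uses $2^{O(R)}$ arms and small $\delta$, and its constants are not optimized. Its BAI instance depends on $\delta$ and has gaps on widely different scales. Theorem 3.2 covers deterministic maps without memory. We leave open the optimal loss with polynomially many arms, and an efficient implementation of Algorithm 1 for exponentially many answers.

## Appendix A. Concentration

For a fixed $A\succ0$, Theorem 1 of [12] gives, with probability at least $1-\delta$ and for all $t$,
$$\|W_t\|^2_{(V_t+A)^{-1}}\le2L+\log\det(I+A^{-1}V_t).$$
Every arm has coefficients in $[-1,1]$ in a basis of maximal volume, so $V_t\preceq dtV_d$. Take $A=V_d/L$. For $t\ge d$ we have $V_t+A\preceq(1+1/L)V_t$. Hence
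$$\|W_t\|^2_{V_t^{-1}}\le(1+1/L)\big(2L+d\log(1+dtL)\big)<2\beta_{t,\delta},$$
which proves (3).

Let $g_n=\beta_{n,n^{-3}}=O(\log n)$. Applying (3) at level $n^{-3}$ shows that the event
$$G_n=\{\|W_t\|^2_{V_t^{-1}}\le2g_n\text{ for all }d\le t\le n\}$$
has probability at least $1-n^{-3}$.

## Appendix B. Proofs of Section 2

### B.1 Proof of Theorem 2.2

We treat both problems together. Set $n=\lfloor RL/100\rfloor$ and $m=L/2$, so that $\mu^2n\le0.49L$. Take $\gamma\le\min\{\mu,1/2\}$.

**Levels.** In the tree problem, the piece $\pm v_\ell(y)$ has level $\ell$.

In the BAI problem, a piece involving a non-candidate arm has level $0$. Its $e_0$-coordinate is nonzero. If $y$ and $y'$ first differ at position $\ell$, the piece $\psi_y-\psi_{y'}$ has level $\ell$. Positive rescaling changes neither $Z_J(a)$ nor $H_a$, so we divide this piece by $2\gamma^\ell$ and write it as
$$a=y_\ell v_\ell(y)+\rho.\tag{4}$$
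Here $\rho$ is supported on the blocks after $\ell$. Both $\|\rho\|$ and $|\rho^\top\theta^z|$ are at most $\sum_{j\ge1}\gamma^j\le2\gamma$, for every $z$. Tree pieces have the form (4) with $\rho=0$. Choosing $u=y_\ell v_\ell(y)$ in the definition of $h_a$ gives, for $J\subseteq\{1,\dots,n\}$,
$$h_a(N_J)\le\|v_\ell(y)\|^2_{V_J}\le n.\tag{5}$$

**Correct answers.** Level $\ell$ contributes at most $\gamma^\ell$ to $\psi_y^\top\theta^z$, with equality when $y=z$. It contributes $-\gamma^\ell$ if $y$ first differs from $z$ at $\ell$. Thus $\psi_z$ is the unique best arm for large $\Gamma$.

In either problem, let $\lambda^z$ be the hard parameter minus $1.2\,z_Rv_R(z)$. The same level-by-level comparison shows that its correct answer is $z$ with the last bit flipped.

**Characteristic time.** Let $\omega_z$ spread mass $3/4$ uniformly over the arms $\phi_{z,\sigma}$, or the corresponding probes, and mass $1/4$ uniformly over all arms. In the tree problem,
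$$V_{\omega_z}\succeq\tfrac34\sum_\ell v_\ell(z)v_\ell(z)^\top,$$
so $H_a(\omega_z)\ge3/8$ for every piece of $z$.

In the BAI problem, $V_{\omega_z}$ converges as $\gamma\to0$ to an invertible matrix with the same lower bound. By (4), for small $\gamma$, every piece of $\psi_z$ of positive level has $H_a(\omega_z)\ge1/3$. For its pieces of level $0$, $H_a(\omega_z)\to\infty$ as $\Gamma\to\infty$. So $T^\star\le3$ in both problems.

**Labels.** The arm $\phi_{y,\sigma}$, or its probe, has label $y$. Give the other arms arbitrary labels, and let $y^t$ be the label pulled in round $t$. Let $A_\ell(t)$ count the rounds $s\le t$ in which $y^s$ agrees with $z$ on positions $\ell-2r,\dots,\ell-1$. Each such round contributes at most $1$ to $\|v_\ell(z)\|^2_{V_t}$, and every other round at most $\mu^2$. Hence, for $t\le n$,
$$A_\ell(t)<m\quad\Longrightarrow\quad\|v_\ell(z)\|^2_{V_t}<L.\tag{6}$$

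Generate the noise from a table whose entry $\eta_{k,j}$ is used for the $j$-th pull of arm $k$. Extend the sampling rule arbitrarily to all feedback histories, and let it run past the stopping time. Given the seed, a history of length $t-1$ determines the first $t$ arms and all tests of round $t$.

**Lemma B.1.** For small $\delta$, there is a choice of $\gamma$ depending only on $(R,\delta)$ with the following property. For every rule and all sufficiently large $\Gamma$, with probability at least $0.99$ over the seed and the table, the following hold for every $t\le n$, every history of length $t-1$ and every $z$.

(a) For every vector $u$ and interval $J\subseteq\{1,\dots,t\}$, $|u^\top W_J|\le\|u\|_{V_J}\sqrt L/10$.

(b) The outcome of a level-$\ell$ test in round $t$ depends on $z$ only through $z_1,\dots,z_\ell$.

(c) If $\ell\ge1$ and $A_\ell(t)<m$, no piece of level $\ell$ belongs to $\mathcal E_t$.

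*Proof.* By a Gaussian tail bound, with probability at least $1-2Kn^2e^{-L/(200K)}$,
$$\Big(\sum_{j<s\le j'}\eta_{k,s}\Big)^2\le\frac{(j'-j)L}{100K}\qquad\text{for all }k\text{ and }0\le j<j'\le n.$$
Since $K$ depends only on $R$, this probability tends to one as $\delta\to0$. Cauchy–Schwarz over the arms gives (a). In particular, $|\xi_J(a)|\le\sqrt L/10$.

For a piece of positive level, define
$$\tilde Z=\sqrt{h_a(N_J)}\,y_\ell v_\ell(y)^\top\theta^z+\xi_J(a).$$
In the tree problem, $\tilde Z=Z_J(a)$. In the BAI problem, the two differ by at most $2\gamma\sqrt n$, by (4) and (5).

Fix the seed, a history, a piece and $z$. Then the arms and the threshold are fixed. Either $h_a(N_J)=0$ and both statistics vanish, or $\xi_J(a)$ is standard Gaussian. So replacing $Z_J(a)$ by $\tilde Z$ changes the outcome with probability at most $2\gamma\sqrt n$. The number of histories, pieces and strings $z$ is bounded in terms of $(R,\delta)$. Thus, for a small $\gamma$ independent of the rule, no outcome changes with probability at least $0.999$.

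The statistic $\tilde Z$ depends on $z$ only through $z_1,\dots,z_\ell$, which proves (b) for $\ell\ge1$.

As $\Gamma\to\infty$, a level-$0$ test eventually succeeds if and only if $h_a(N_J)>0$ and $a^\top e_0<0$. This condition does not involve $z$. Given the seed, there are finitely many such tests. So for large $\Gamma$, (b) holds at level $0$ with probability at least $0.999$.

For (c), we bound the square of the first term of $\tilde Z$. If $v_\ell(y)\ne v_\ell(z)$, it is at most $\mu^2n<L$ by (5). Otherwise it is less than $L$ by (5) and (6). Hence $\tilde Z\le1.1\sqrt L<\sqrt{2L}$. ∎

**Lemma B.2.** Fix a seed and a table satisfying Lemma B.1, and draw $z$ uniformly. Then $A_R(n)<m$ with probability at least $0.92$.

*Proof.* We first analyze a simulated run with censored feedback, and then show that it usually equals the true run.

For $0\le j<R$, say that a label *matches at $j$* if it agrees with $z$ on positions $j-r+1,\dots,j$. Let $M_j(t)$ count the labels among $y^1,\dots,y^t$ that match at $j$. Define the frontier
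$$F_t=\min\{0\le j<R:M_j(t)<m\},$$
with $F_t=R$ if this set is empty. It is nondecreasing, and $F_0=0$. In the simulated run, tests of level at most $F_t$ are answered truthfully in round $t$, and all other tests fail.

*The bits beyond the frontier are uniform.* We claim that if $z'$ agrees with $z$ on the first $F_t(z)$ bits, then their simulated runs have the same frontiers and feedback through round $t$. By induction and monotonicity of the frontier, they pull the same first $t$ arms. The counts $M_j(t)$ with $j\le F_t(z)$ involve only shared bits, so the frontiers agree. The feedback then agrees by Lemma B.1(b).

Consequently, $F_{t-1}$ and the first $F_{t-1}$ bits of $z$ determine $y^t$. Conditionally on them, the remaining bits are uniform. For $j\ge F_{t-1}$, the conditional probability that $y^t$ matches at $j$ is therefore at most
$$2^{-\min\{j-F_{t-1},\,r\}}.\tag{7}$$

*The frontier moves slowly.* Let $C_j$ count the rounds $t\le n$ in which $F_{t-1}\le j$ and $y^t$ matches at $j$. By (7),
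$$\mathbb E\sum_jC_j\le n(2+R2^{-r})\le3n.$$
When the frontier first exceeds $j$, at least $m$ labels have matched at $j$, and all of them are counted in $C_j$. Thus $F_n=R$ implies $\sum_jC_j\ge Rm$, and
$$\mathbb P(F_n=R)\le\frac{3n}{Rm}.$$

*Guesses far beyond the frontier rarely succeed.* Let $C'_j$ count the rounds $t\le n$ in which $F_{t-1}\le j-r$ and $y^t$ matches at $j$. By (7) and Markov's inequality,
$$\mathbb P(\exists j:C'_j\ge m)\le\frac{Rn2^{-r}}m=\frac n{Rm}.$$
So with probability at least $1-4n/(Rm)\ge0.92$, we have $F_n<R$ and $C'_j<m$ for all $j$. Assume this from now on.

*The censoring has no effect.* Let $t\le n$ and $\ell>F_t$. There are two cases.

- If $\ell-1\le F_t+r$, every label counted in $A_\ell(t)$ matches at $F_t$. Then $A_\ell(t)\le M_{F_t}(t)<m$.
- Otherwise, every round counted in $A_\ell(t)$ is counted in $C'_{\ell-1}$. Again $A_\ell(t)<m$.

By Lemma B.1(c), every censored test would have failed anyway. By induction on $t$, the true run equals the simulated run through round $n$. Taking $t=n$ and $\ell=R$ gives $A_R(n)<m$. ∎

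*Proof of Theorem 2.2.* Draw $z$ uniformly, and let $\theta$ be its hard parameter. With probability at least $0.91$, the conclusions of both lemmas hold. By (6) and Lemma B.1(a), the log-likelihood ratio of $\theta$ to $\lambda^z$ then satisfies, for all $t\le n$,
$$\tfrac12\|\theta-\lambda^z\|^2_{V_t}+(\theta-\lambda^z)^\top W_t\le0.72L+0.12L=0.84L.$$
For fixed $z$, consider the event that the algorithm stops by round $n$, returns $z$, and has log-likelihood ratio at most $0.84L$ at stopping. It has probability at most $\delta$ under $\lambda^z$. By a change of measure, it has probability at most $e^{0.84L}\delta=\delta^{0.16}$ under $\theta$. Returning another answer has probability at most $\delta$ under $\theta$.

Averaging over $z$, for small $\delta$ we get
$$\mathbb P(\tau\le n)\le0.09+\delta^{0.16}+\delta\le0.1.$$
Some $z$ satisfies the same bound. Since $\tau$ is an integer, $\tau>n$ implies $\tau>RL/100$. ∎

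**Remark B.3.** After the initialization, pull every arm $\lceil\sqrt L\rceil$ times. Choose $\hat z$ so that $\theta^{\hat z}$ is closest to the estimate, ignoring the $e_0$-coordinate, and then track $\omega_{\hat z}$. The smallest eigenvalue of the uniform design is bounded below uniformly in small $\gamma$, so $\mathbb P(\hat z=z)\to1$. Every piece of the correct answer has $H_a(\omega_z)\ge1/3$. By (2) and the events $G_n$, full elimination stops within $(3+o(1))L$ rounds with probability tending to one.

### B.2 Proof of Theorem 2.3

The algorithm uses only its own pull counts and the discarded pieces, so it is elimination-driven. Let $n$ be as in the theorem. Work on the event in (3), and suppose that $\tau>n$. Put
$$B=4T^\star\beta_{n,\delta},\qquad V^\star=V_{B\omega^\star},\qquad\Phi_t=\operatorname{tr}(V^\star V_t^{-1}).$$
The potential $\Phi_t$ is positive and nonincreasing for $t\ge d$.

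**Batches are short.** If $a\in\mathcal P(i^\star)$ is active at time $t\in[d,n]$, then (2) and (3) give $H_a(N_t)\le4\beta_{n,\delta}\le H_a(B\omega^\star)$. Therefore
$$h_a(N_t)\le h_a(B\omega^\star).\tag{8}$$
The answer $i^\star$ is never refuted, so $(i^\star,B\omega^\star)$ is feasible whenever a batch is formed. Each batch thus has at most $B+D$ pulls.

**Each batch lowers the potential by at least $1/2$.** Consider a batch formed from the counts at time $t$ for an answer $i$, and completed at time $t'\le n$. We claim that it doubles $h_a$ for some $a\in\mathcal P(i^\star)$ that is active at time $t$.

If $i=i^\star$, any active piece will do. Otherwise, Assumption 1.1 gives $a\in\mathcal P(i^\star)$ with $-a\in\mathcal P(i)$. The piece $a$ is active because $i$ is unrefuted, and $-a$ is active because $-a^\top\theta<0$. Since $h_a=h_{-a}$, superadditivity gives $h_a(N_{t'})\ge2h_a(N_t)$ in both cases.

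By (8), $V^\star\succeq h_a(N_t)aa^\top$. Since $V_t^{-1}-V_{t'}^{-1}\succeq0$,
$$\Phi_t-\Phi_{t'}\ge h_a(N_t)\,a^\top(V_t^{-1}-V_{t'}^{-1})a=1-\frac{h_a(N_t)}{h_a(N_{t'})}\ge\frac12.$$

**Exploration makes the potential small.** After $s$ exploration pulls, let $\alpha$ be the smallest ratio of exploration count to $\pi^k$. An arm had minimal ratio when it was last pulled, so its count is at most $\alpha\pi^k+1$. Summing over the support gives $\alpha\ge s-D$, and hence $V_t\succeq(s-D)V_\pi$. For $s_0=\lceil D+\sqrt{2d}\,B\rceil$, (1) shows that after $s_0$ exploration pulls
$$\Phi_t\le\frac{dB}{s_0-D}\le\sqrt{d/2}.$$

**Counting rounds.** After the first $s_0$ pairs of rounds, at most $\sqrt{2d}$ batches can start and finish by time $n$. At most two further batches overlap this period. Hence
$$n\le d+1+2s_0+2(\sqrt{2d}+2)(B+D)<14\sqrt d\,(B+d^2).$$
This contradicts the definition of $n$.

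**Expectation.** By (1), exploration alone gives $H_a(N_t)\ge(s-D)/(dT^\star)$ for every $a\in\mathcal P(i^\star)$, where $s\ge(t-d-1)/2$. By (2), there is a constant $C$ independent of $\delta$ such that $G_t$ implies $\tau\le t$ whenever $t\ge CL$. Thus $\tau$ is almost surely finite and
$$\mathbb E[\tau]\le n+\delta CL+O(1).$$
Finally, $n/L\to56\sqrt d\,T^\star$ as $\delta\to0$, and correctness follows from (3). ∎

## Appendix C. Proofs of Section 3

Constants in this appendix may depend on the problem and on $\theta$, but not on $\delta$.

Under cumulative tracking, no count exceeds its target by more than $1$. The differences sum to zero, so no count lags by more than $K$. Including the forced pulls, for all large $t$ we have, coordinatewise,
$$\Omega_t\le N_t\le\Omega_t+O(\sqrt t),\qquad N_t^k\ge\sqrt t/(2K).\tag{9}$$
On $G_n$, it follows that $\|\hat\theta_t-\theta\|^2=O(g_n/\sqrt t)$. So there is $t_0=O(\log^2n)$ such that $\hat\imath_t=i^\star$ for $t_0\le t\le\min\{n,\tau\}$.

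### C.1 Proof of Theorem 3.1

Let $(\omega,\kappa)$ be either $(\omega^{\rm geo},\kappa_P)$ or $(\omega^{\rm min},1+\log d)$.

**Lemma C.1.** Let $\mathcal P(i^\star)\supseteq S_1\supseteq\dots\supseteq S_m\ne\emptyset$, and write $\omega_s=\omega(S_s)$. If $\sum_{s:a\in S_s}H_a(\omega_s)\le B$ for every piece $a$, then $m\le\kappa T^\star B$.

*Proof.* Consider first $\omega^{\rm geo}$. Compare $\omega_s$ with $(1-\epsilon)\omega_s+\epsilon\omega^\star$. Optimality and concavity give
$$\sum_{a\in S_s}\log\Big(1-\epsilon+\epsilon\frac{H_a(\omega^\star)}{H_a(\omega_s)}\Big)\le0.$$
Divide by $\epsilon$, let $\epsilon\to0$, and use $H_a(\omega^\star)\ge1/T^\star$. This yields $\sum_{a\in S_s}1/H_a(\omega_s)\le T^\star|S_s|$.

Order the pieces as $a_1,a_2,\dots$ so that every $S_s$ is an initial segment. By Cauchy–Schwarz,
$$|S_s|=\Big(\sum_{j\le|S_s|}x_j\Big)^2\le T^\star|S_s|\sum_{j\le|S_s|}x_j^2H_{a_j}(\omega_s).$$
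Dividing by $|S_s|$ and summing over $s$ gives $m\le\kappa_PT^\star B$.

For $\omega^{\rm min}$, let $\alpha_s$ be the optimal max–min value for $S_s$. By (1), $1\le\alpha_s\le d$. Put $Y_s=\alpha_1+\dots+\alpha_s$ and $b=T^\star B$. Every $a\in S_s$ satisfies $Y_sH_a(\pi)\le B$. Evaluating the objective at $\omega^\star$ therefore gives $\alpha_s\ge Y_s/b$. In particular $Y_m\le db$, and
$$m=\sum_s\frac{Y_s-Y_{s-1}}{\alpha_s}\le\int_0^{db}\frac{\mathrm dy}{\max\{1,y/b\}}=b(1+\log d).\qquad∎$$

*Proof of Theorem 3.1.* Suppose that $G_n$ holds and $\tau>n$. For $t_0\le t\le n$ and $a\in\mathcal P_t(i^\star)$, (2) and (9) give
$$H_a(\Omega_t)\le B_n:=\big(\sqrt{\beta_{n,\delta}}+\sqrt{g_n}\big)^2.$$
By superadditivity, the sets used in the tracking rounds of $(t_0,n]$ satisfy the hypothesis of Lemma C.1 with $B=B_n+O(1)$. The extra constant covers the last round in which each piece is active. Hence
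$$n\le\kappa T^\star B_n+O(\sqrt n).$$
For fixed $\epsilon>0$ and large $L$, this fails for every $n\ge(1+\epsilon)\kappa T^\star L$. For those $n$ we get $\mathbb P(\tau>n)\le n^{-3}$. Summing over $n$ and letting $\epsilon\to0$ proves the theorem. ∎

### C.2 Proof of Theorem 3.2

The arms are all signed permutations of $(\sqrt{x_1},\dots,\sqrt{x_P})$. The answer is the sign vector of $\theta$, so the pieces are the vectors $\pm e_p$.

Take $x'_1>\dots>x'_P>x'_{P+1}=0$ with $x'_j\le x_j$. For a permutation $w$ of $(x'_1,\dots,x'_P)$, set $\theta_p=\sqrt{2/w_p}$. Writing $h_p=h_{e_p}$, we have $H_{e_p}=h_p/w_p$. Averaging over the signs of the matching permutation gives a design matrix at least $\operatorname{diag}(w)$. So $T^\star\le1$.

**A deterministic limit.** Fix a design map. Start from $\nu(0)=0$ with all pieces of $i^\star$ active, and let $\nu$ grow at velocity $\omega(i^\star,S)$, where $S$ is the active set. Piece $p$ leaves $S$ when $h_p(\nu)$ reaches $w_p$. Let $T(w)\in(0,\infty]$ be the time at which $S$ becomes empty.

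Call $w$ *generic* if pieces leave one at a time and, at each departure, $h_p$ would immediately exceed $w_p$ if the velocity were kept.

Almost every $w\in(0,\infty)^P$ is generic. To see this, fix the order of the earlier departures. A tie makes some $w_p$ equal to a measurable function of the other coordinates. Along a ray, $h_p$ is concave and nondecreasing. So the second condition can fail only if $w_p$ equals the supremum of $h_p$ on that ray, which is again a function of the other coordinates. These finitely many graphs have measure zero. We can therefore choose $x'$ arbitrarily close to $x$ with all its permutations generic.

Fix a finite $A<T(w)$ and let $n=\lfloor AL\rfloor$. On $G_n$, for large $L$, no test succeeds before $t_0$. By (2), (9) and the continuity of $h_p$,
$$\frac{Z_t(e_p)}{\sqrt{2\beta_{t,\delta}}}=\sqrt{\frac{h_p(\Omega_t/L)}{w_p}}+o(1),$$
uniformly over $t_0\le t\le\min\{n,\tau\}$.

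Between eliminations, $\Omega_t/L$ follows the prescribed velocity up to $o(1)$. By genericity, each departing piece crosses its threshold strictly, while the others remain strictly below theirs. By induction over departures, the elimination times divided by $L$ converge to the deterministic departure times, up to time $A$. So $\mathbb P(\tau>n)\to1$. Since $T^\star\le1$, the loss is at least $T(w)$.

**Choosing the permutation.** Let $u_p=(V_\nu)_{pp}$, and note that $h_p(\nu)\le u_p$. We assign the values $w_p$ while running the deterministic process. When $j$ pieces are unassigned, wait until one of them has $u_p=x'_j$, and set $w_p=x'_j$ for that piece.

Before its assignment, each piece satisfies $h_p\le u_p<w_p$ and stays active. So the construction agrees with the process for the final permutation $w$. If some wait is infinite, any completion of $w$ has $T(w)=\infty$. Otherwise, let $s_j$ be the duration of the period with $j$ unassigned pieces, so that $T(w)\ge\sum_js_j$.

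In that period, the sum of $u_p$ over the unassigned pieces grows at rate at most $x_1+\dots+x_j=\sqrt j$. At the start of the period with $m$ unassigned pieces, each of them has $u_p\le x'_{m+1}$. They must then reach $x'_m,\dots,x'_1$ while still unassigned. Hence, for every $m\le P$,
$$\sum_{j\le m}\sqrt j\,s_j\ge\sum_{j\le m}(x'_j-x'_{m+1})=\sum_{j\le m}j(x'_j-x'_{j+1}).$$
Multiply this inequality by $m^{-1/2}-(m+1)^{-1/2}$ for $m<P$, and by $P^{-1/2}$ for $m=P$. Summing over $m$ gives
$$T(w)\ge\sum_js_j\ge\sum_j\sqrt j\,(x'_j-x'_{j+1})=\sum_jx_jx'_j.$$
Letting $x'\to x$ shows that the loss is at least $\kappa_P$. ∎
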